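# The Travelling Salesman Problem on Permuted Monge Matrices with Forbidden Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the travelling salesman problem on permuted Monge matrices whose sorting permutation belongs to a fixed pattern-closed class. The problem is NP-hard, even for product matrices, when this permutation has at most one descent, and also when it is unimodal. For classes closed under reversal, which amounts to asking for both shortest and longest tours, we give a complete classification: the problem is NP-hard if the class contains a symmetric image of one of nine explicit families, and it is polynomially solvable otherwise. The reversal hypothesis cannot be dropped. If P ≠ NP, there is a pattern-closed class for which the problem is neither polynomially solvable nor NP-hard.

**Keywords:** travelling salesman problem, Monge matrix, subtour patching, permutation pattern, computational complexity

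## 1. Introduction

For an integer $(n\times n)$ matrix $C=(c_{ij})$, the *travelling salesman problem (TSP)* asks for a cyclic permutation $\phi$ of the cities $1,\dots,n$ that minimizes

$$c(\phi):=\sum_{i=1}^n c_{i\phi(i)}.$$

A matrix $(d_{ij})$ is a *Monge matrix* if $d_{ik}+d_{jl}\le d_{il}+d_{jk}$ whenever $i<j$ and $k<l$. We call $C$ a *permuted Monge matrix* with *sorting permutation* $\sigma$ if $(c_{i\sigma(j)})$ is a Monge matrix. After renumbering the cities, every *product matrix* $(u_iv_j)$ has this form.

Gilmore and Gomory (1964) solved an important special case by patching together the cycles of $\sigma$, and Burdyuk and Trofimov (1976) extended the theory to all permuted Monge matrices. The general problem is NP-hard, because Sarvanov (1980) proved this for product matrices. Polynomial algorithms are known when the *patching graph* of $\sigma$ is a multipath (see Burkard and Deineko, 1995), a multistar or a multitree (Gaikov, 1980). Burkard, Deineko and Woeginger (1999) accelerated the multitree algorithm and showed that the underlying spanning tree problem is NP-complete on planar graphs. Other solvable cases put further conditions on the matrix entries; see Deineko et al. (2005) and Baki and Kabadi (2007).

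The multitree algorithm needs a condition on $\sigma$ alone. We ask how far such conditions can go if they are to survive the deletion of cities. Deleting cities replaces $\sigma$ by a *pattern*, that is, by the permutation describing the relative order of a subsequence of $\sigma(1),\dots,\sigma(n)$. A set $\mathcal C$ of permutations that is closed under taking patterns is called a *class*. Let $\mathrm{TSP}(\mathcal C)$ be the TSP whose input is a permuted Monge matrix together with a sorting permutation from $\mathcal C$.

If $\sigma$ sorts $C$, then its *reversal* $\sigma^r=(\sigma(n),\dots,\sigma(1))$ sorts $-C$. Closing a class under reversal therefore means asking for longest tours as well as shortest ones. The same closure occurs in the setting of Burdyuk and Trofimov, where $c_{ij}=f(u_i,v_j)$ and the mixed second differences of $f$ have constant sign. There $\sigma$ is the pattern formed by the points $(v_i,u_i)$, or its reversal, depending on the sign.

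Our main result, Theorem 5.4, determines the complexity of $\mathrm{TSP}(\mathcal C)$ for every class that is closed under reversal. Its lower bounds also apply to some very small classes without this closure. In particular, a single descent in $\sigma$ suffices for NP-hardness.

Forbidden patterns have been used to bound the length of Euclidean tours by Berendsohn et al. (2024), and to classify pattern matching problems by Jelínek et al. (2020). The closest structural work is that of Huczynska and Vatter (2006) on classes of polynomial growth. Their result handles one case of our analysis.

Section 2 collects the tools and lists nine obstructions. Section 3 gives an algorithm for permutations of bounded width, and Section 4 shows that the width is bounded when all symmetric images of the obstructions are excluded. Section 5 contains the lower bounds and the classification. Section 6 constructs a class of intermediate complexity, assuming P ≠ NP, and Section 7 discusses what remains open.

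## 2. Patterns and subtour patching

### 2.1. *Permutations*

The cycles of a permutation are its *subtours*. Products are composed from right to left. We identify $\sigma$ with the point set $\{(i,\sigma(i))\}$ and use compass directions for relative positions.

The *direct sum* $\alpha\oplus\beta$ places $\beta$ northeast of $\alpha$, and the *skew sum* $\alpha\ominus\beta$ places $\beta$ southeast of $\alpha$. We write $\oplus^k\alpha$ and $\ominus^k\alpha$ for sums of $k$ copies. Let

$$I_k=(1,\dots,k),\qquad D_k=(k,\dots,1),\qquad F_k=\oplus^k\,21,\qquad W_k=\ominus^k\,12.$$

A permutation that avoids $I_a$ and $D_b$ has at most $(a-1)(b-1)$ points (Erdős and Szekeres, 1935).

The *inversion graph* joins two points if one is northwest of the other. Every permutation is the direct sum of the components of this graph. For a skew sum of two nonempty permutations, the graph is connected.

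The eight symmetries of the square act on permutations. The four *diagonal symmetries* send $\sigma$ to $\sigma$, $\sigma^{-1}$, $D_n\sigma D_n$ and $D_n\sigma^{-1}D_n$. The other four are obtained by composing these with reversal. Reflection in the main diagonal reverses the order of the terms in all skew sums, and reflection in the other diagonal does so in all direct sums. Both reflections fix $I_k,D_k,F_k,W_k$. Moreover,

$$(\alpha\oplus\beta)^r=\beta^r\ominus\alpha^r,\qquad(\alpha\ominus\beta)^r=\beta^r\oplus\alpha^r.$$

### 2.2. *Graphs*

We denote treewidth by $\operatorname{tw}$. For fixed $d$, a tree decomposition of width at most $d$ can be found in linear time if one exists (Bodlaender, 1996). A planar graph of radius $d$ has treewidth at most $3d+1$ (Robertson and Seymour, 1984).

**Observation 2.1.** *Assign to every vertex $A$ of a graph $H$ a nonempty connected vertex set $P_A$ in a graph $P$. Suppose that $P_A$ and $P_B$ intersect or are joined by an edge whenever $A$ and $B$ are adjacent, and that each vertex of $P$ lies in at most $q$ of the sets. Then $\operatorname{tw}(H)+1\le q(\operatorname{tw}(P)+1)$.*

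**Proof:** In a tree decomposition of $P$, replace each bag by the set of all $A$ for which $P_A$ meets it. □

### 2.3. *The patching graph and the width*

The *patching graph* $G_\sigma$ has the subtours of $\sigma$ as vertices. For $1\le h<n$, its edge $h$ joins the subtours of the cities $h$ and $h+1$. A *branch* of a spanning tree is a maximal interval $[i,j]$ of edge numbers contained in the tree.

**Proposition 2.2** (Burdyuk and Trofimov, 1976; see Burkard et al., 1999, Section 2). *Given $C$ and its sorting permutation $\sigma$, one can compute in polynomial time weights $w_{ij}$ such that the optimal tour length equals*

$$c(\sigma)+\min_T\sum_{[i,j]\text{ branch of }T}w_{ij},$$

*where $T$ ranges over the spanning trees of $G_\sigma$. A minimizing tree yields an optimal tour in polynomial time.*

Let $H_\sigma$ be the simple graph in which two subtours are adjacent if they contain cities $i,j$ with $|i-j|\le2$. The *width* of $\sigma$ is $\omega(\sigma):=\operatorname{tw}(H_\sigma)$.

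**Observation 2.3.**

(i) *If $\sigma'$ is the pattern left after deleting all points of $q$ subtours of $\sigma$, then $\omega(\sigma)\le\omega(\sigma')+q$.*

(ii) $\omega(\alpha_1\oplus\dots\oplus\alpha_s)\le\max_i\omega(\alpha_i)+4$.

**Proof:** In (i), positions and values are renumbered in the same way. The other subtours are thus preserved, and distances between their cities do not increase. Hence $H_\sigma$ without the $q$ vertices is a subgraph of $H_{\sigma'}$.

In (ii), let $\alpha_i$ occupy the cities $a+1,\dots,b$. Add the subtours of $a-1,a,b-1,b$, as far as these cities exist, to all bags of a tree decomposition for $\alpha_i$. Then link the decompositions of consecutive summands. □

### 2.4. *Nine obstructions*

For $k\ge2$, define

$$\begin{aligned}
O^1_k&=(1,3,\dots,2k-1,\;2,4,\dots,2k), & O^2_k&=(1,3,\dots,2k-1,\;2k,\dots,4,2),\\
O^3_k&=F_k\ominus I_k, & O^4_k&=F_k\ominus D_k,\\
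O^5_k&=W_k\ominus(D_k\oplus D_k), & O^6_k&=W_k\ominus(I_k\oplus D_k),\\
O^7_k&=W_k\ominus((I_k\ominus I_k)\oplus I_k), & O^8_k&=\ominus^k(I_k\oplus21\oplus I_k),\\
O^9_k&=\ominus^k((1\ominus I_k)\oplus I_k).
\end{aligned}$$

Each $O^j_k$ is a pattern of $O^j_{k+1}$. The *obstruction* $\mathcal O^j$ is the class of all patterns of the permutations $O^j_k$, $k\ge2$. A permutation is *$k$-tame* if it avoids all images of $O^1_k,\dots,O^9_k$ under the eight symmetries.

## 3. A polynomial algorithm for bounded width

**Theorem 3.1.** *For every fixed $d$, the TSP on permuted Monge matrices with a given sorting permutation of width at most $d$ is polynomially solvable.*

**Proof:** We solve the tree problem of Proposition 2.2. Give each selected edge $h$ a label $[i,j]$ with $1\le i\le h\le j<n$. For $1\le h\le n-2$, impose these conditions:

- If $h$ and $h+1$ are both selected, their labels agree.
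- If only $h$ is selected, its label ends at $h$.
- If only $h+1$ is selected, its label begins at $h+1$.

They hold exactly when every edge is labelled by its branch. An edge $h$ with label $[h,j]$ is charged $w_{hj}$, and the other edges cost nothing. The conditions for $h$ concern the subtours of $h,h+1,h+2$. These form a clique in $H_\sigma$.

Take a rooted tree decomposition of $H_\sigma$ of width at most $d$, with nonempty bags and at most two children per node. Consider a node with bag $B$, and let $U$ be the union of the bags in its subtree. A *partial solution* is a labelled forest on $U$ that satisfies all conditions lying within $U$ and whose components all meet $B$. Its *trace* consists of its labelled edges within $B$ and the partition of $B$ into components. A forest has at most $d$ edges within $B$, so there are $O(n^{3d})$ traces.

No edge or condition involves both a vertex of $U\setminus B$ and a vertex outside $U$. Partial solutions with the same trace therefore have the same completions, and we keep only a cheapest one for each trace. At each node we try all compatible unions of solutions kept at the children, together with all choices of at most $d$ further labelled edges within the bag. This takes polynomial time. At the root, a cheapest solution with one component is optimal. □

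The rest of this section provides two ways of bounding the width. A city $i$ is *smooth* if $1<i<n$ and

$$\{\sigma(i-1),\sigma(i+1)\}=\{\sigma(i)-1,\sigma(i)+1\}.$$

Otherwise it is *rough*. Let $H^0_\sigma$ be the simple graph obtained from $G_\sigma$ by also joining the subtours of $i-1$ and $i+1$ for every rough city $i$ with $1<i<n$.

**Lemma 3.2.** *We have $\omega(\sigma)+1\le3(\operatorname{tw}(H^0_\sigma)+1)$. If $\sigma$ has $q$ rough cities, then $\omega(\sigma)\le9q+8$.*

**Proof:** Say that $i$ is *flanked* by the subtours of $i-1$ and $i+1$. If $i$ is smooth, then $\sigma(i)$ is flanked by the same pair. Hence a *smooth subtour*, meaning one that consists of smooth cities, has at most two neighbours in $G_\sigma$.

Let $P_A$ consist of $A$ and the smooth subtours adjacent to it in $G_\sigma$. Each subtour lies in at most three such sets. Suppose that $i$ is flanked by $A\ne B$, and follow the subtour $Z$ of $i$. If we reach a rough city, then $A$ and $B$ are adjacent in $H^0_\sigma$. Otherwise $Z\in P_A\cap P_B$. Observation 2.1 gives the first claim.

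For the second, remove from $H^0_\sigma$ the at most $3q$ subtours containing a city within distance one of a rough city. The remaining graph has maximum degree at most two. Thus $\operatorname{tw}(H^0_\sigma)\le3q+2$. □

A *layer* of a permutation $\lambda$ is a maximal interval $[a,b]$, $a<b$, on which $\lambda(i)=a+b-i$. Two intersecting intervals with this property have the same centre, so distinct layers are disjoint. We call $\lambda$ *$q$-nearly layered* if, for every $t$, at most $q$ cities $i$ outside the layers satisfy $i\le t<\lambda(i)$. Direct sums of decreasing permutations, including $I_n$ and $D_n$, are $0$-nearly layered.

The next proof uses the meander diagram of two interval partitions, as in Dergachev and Kirillov (2000). The cities outside the layers are handled like a vortex in a planar graph; compare Grohe (2003).

**Lemma 3.3.** *If $\lambda$ and $\mu$ are $q$-nearly layered, then $\sigma=\mu\lambda$ satisfies $\omega(\sigma)<24(4q+17)$.*

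**Proof:** Partition the cities into *upper cells*. For every layer $[a,b]$ of $\lambda$ with $b-a\ge2$, the interval $[a+1,b-1]$ is a cell. Every remaining city is a cell by itself and is called *$\lambda$-free*. If $i$ is not $\lambda$-free, then $\lambda(i)$ is the mirror image of $i$ in its cell, and $\lambda(i\pm1)=\lambda(i)\mp1$. The $\lambda$-free cities are permuted by $\lambda$, and at most $q+1$ of them cross any gap between consecutive cities in each direction. Define *lower cells* and *$\mu$-free* cities in the same way from $\mu$.

*Construction of a planar graph.* Draw the path $1,\dots,n$ on a horizontal line. Join mirror images within upper cells by semicircles above the line, and mirror images within lower cells by semicircles below it. The components formed by the cities and the semicircles are called *strands*. Each is a cycle or a path, possibly a single city, in which upper and lower semicircles alternate.

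Above the drawing add a path, the *roof*, with one vertex for each upper cell, and join that vertex to the first city of its cell. Add a *floor* for the lower cells in the same way. Join a vertex $z$, placed at infinity, to all roof and floor vertices. Finally contract every strand. This gives a planar graph $P$.

Consider a strand that is adjacent neither to the roof nor to the floor. It contains no first or last city of any cell. The unordered pair of strands containing $i-1$ and $i+1$ therefore stays the same as $i$ moves along it, so it has at most two neighbours in $P$.

Contract these strands one at a time into a neighbour. No degree increases, and the final graph is planar with all vertices within distance two of $z$. Its treewidth is at most seven. Undoing each contraction requires only one new bag of size at most three. Hence $\operatorname{tw}(P)\le7$.

*Representation of the subtours.* A subtour $A$ defines a closed walk

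$$i,\ \lambda(i),\ \mu\lambda(i),\ \dots\qquad(i\in A)$$

through $A\cup\lambda(A)$, with alternating upper and lower steps. Let $P_A$ consist of:

(a) all strands visited by this walk;

(b) for each upper step from a $\lambda$-free city, the roof subpath between the cells of its two ends, and likewise the floor subpath for each lower step from a $\mu$-free city;

(c) for each cell whose first or last city is visited, its roof or floor vertex and the neighbours of that vertex on the roof or floor.

Every step either stays in a strand or is covered by (b). The vertices in (c) are attached to strands in (a). Thus $P_A$ is connected.

An edge of $G_\sigma$ gives equal or adjacent strands. Now let a rough city $i$ be flanked by $A$ and $B$. If $i$ is $\lambda$-free, then its roof vertex lies in $P_A\cap P_B$ by (c). Otherwise $\lambda(i)$ must be $\mu$-free. Its two neighbours are $\lambda(i-1)$ and $\lambda(i+1)$, so its floor vertex lies in $P_A\cap P_B$. Hence all edges of $H^0_\sigma$ are represented.

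A strand is visited by at most two walks, one for each direction of traversal. Each roof edge is used by at most $2(q+1)$ subpaths in (b). A roof vertex therefore lies on at most $4q+5$ of them, allowing for one subpath of length zero. Since each city is visited by at most two walks, (c) puts this vertex into at most $12$ further sets. The same counts apply to the floor.

Observation 2.1 gives $\operatorname{tw}(H^0_\sigma)+1\le8(4q+17)$, and Lemma 3.2 finishes the proof. □

## 4. The structure of tame permutations

Fix $k\ge2$, and put $K=2k^2+k$ and $t=k(6K+1)$. In this section, "bounded" means bounded in terms of $k$. Tame permutations that avoid both $F_t$ and $W_t$ are covered by a known result.

**Proposition 4.1** (Huczynska and Vatter, 2006, Theorem 2.5 and Proposition 3.3). *If $\sigma$ avoids $F_t$, $W_t$ and all symmetric images of $O^1_k$ and $O^2_k$, then its positions split into a bounded number of intervals within which $|\sigma(i+1)-\sigma(i)|=1$.*

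Their hypothesis excludes long alternations. By the Erdős–Szekeres theorem, every sufficiently long alternation contains a symmetric image of $O^1_k$ or $O^2_k$, which gives the form stated here.

We now show that a tame permutation containing $F_t$ becomes nearly layered after the deletion of boundedly many points.

**Lemma 4.2.** *A $k$-tame permutation that contains $F_t$ avoids the six patterns*

$$I_K\ominus I_K,\quad I_K\ominus D_K,\quad D_K\ominus I_K,\quad(D_K\oplus D_K)\ominus D_K,\quad D_K\ominus(D_K\oplus D_K),\quad W_K.\tag{1}$$

**Proof:** Suppose that one of them, $X_K$, occurs. It has at most $3K$ points. Split an occurrence of $F_t$ into $6K+1$ consecutive copies of $F_k$. Their bounding boxes have disjoint ranges in both coordinates. Hence some box has no point of $X_K$ in its horizontal or vertical strip.

At most $(k-1)^2$ points lie southeast of this box, since $O^3_k$ and $O^4_k$ are excluded. By symmetry the same holds northwest of it. After discarding these points, $X_K$ still contains the corresponding pattern $X_k$. Being a skew sum, this occurrence lies entirely northeast or entirely southwest of the box. Thus $F_k\oplus X_k$ or $X_k\oplus F_k$ occurs.

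The reversals of $O^5_k,O^6_k,O^7_k$ are

$$(I_k\ominus I_k)\oplus F_k,\qquad(I_k\ominus D_k)\oplus F_k,\qquad(D_k\ominus(D_k\oplus D_k))\oplus F_k.$$

Their images under the diagonal symmetries exclude the first five choices of $X_k$. In the sixth case we obtain $I_k\oplus W_k$ or $W_k\oplus I_k$, which are symmetric images of $O^4_k$. □

**Lemma 4.3.** *For every pattern $Y$ there is a number $R$, depending only on $Y$ and $k$, with the following property. From any $R$ disjoint occurrences of $Y$ in a $k$-tame permutation one can select $K$, and partition the points of $Y$ into groups, so that:*

(i) *the $K$ copies of each group form a direct sum or a skew sum;*

(ii) *for two different groups, the unions of their copies are separated by a vertical line and by a horizontal line.*

**Proof:** Number the occurrences. Colour a pair $i<j$ by the horizontal and vertical orders of the labelled points of these two occurrences. Ramsey's theorem gives $K$ occurrences all of whose pairs have the same colour. The copies of a point $p\in Y$ then form a monotone sequence, the *track* of $p$.

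Consider two tracks in one coordinate, with values $p_i<q_i$ for all $i$. If some $q_j$ is smaller than some $p_i$, the common colour forces

$$p_1<q_1<p_2<q_2<\cdots\qquad\text{or}\qquad p_K<q_K<p_{K-1}<q_{K-1}<\cdots.$$

We then say that the tracks *interleave*. Otherwise they are separated.

Two monotone tracks that interleave in one coordinate and are separated in the other contain a symmetric image of $O^1_k$ or $O^2_k$, because $K>k$. So any two tracks interleave in both coordinates or in neither. If two tracks interleave with a third, both their ranges contain its second value, and so they are not separated. Interleaving thus partitions the tracks into groups. The displayed orders give (i), and separation gives (ii). □

A *defect* is an occurrence of one of the five patterns

$$D_k\ominus12\ominus D_k,\qquad D_k\ominus Z,\qquad Z\ominus D_k,\qquad\text{where }Z\in\{1\oplus D_k,\ D_k\oplus1\}.$$

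For each of these patterns $Y$, the sum $\oplus^kY$ is a symmetric image of $O^8_k$ or $O^9_k$.

**Lemma 4.4.** *In a $k$-tame permutation that avoids the patterns (1), the number of pairwise disjoint defects is bounded.*

**Proof:** Otherwise Lemma 4.3 applies to one of the five patterns $Y$. If there is only one group, we obtain $\oplus^KY$, which contradicts tameness, or $\ominus^KY$, which contains $W_K$. So there are several groups.

Suppose that the copies of some group form a direct sum. The inversion graph of $Y$ is connected, so a point of this group forms an inversion with a point of another group. Their tracks give one of the first three patterns in (1).

Hence the copies of every group form a skew sum, and all tracks are decreasing. No group contains $12$, since $W_K$ is excluded. Now $Y$ contains an increasing pair $p,q$ and a third point $s$ that forms an inversion with both. The points $p$ and $q$ lie in different groups. By (ii), $s$ cannot share a group with $p$, because $s$ and $p$ lie differently relative to $q$. Likewise it cannot share a group with $q$. The three tracks thus form the fourth or fifth pattern in (1), a contradiction. □

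**Lemma 4.5.** *Let $\ell=4k+2kK+2$. A permutation $\lambda$ that has no defect and avoids the patterns (1) is $K\ell$-nearly layered.*

**Proof:** Let $d_1,\dots,d_s$, with $s\ge4k+K$, be a decreasing sequence of points that is maximal under inclusion. Call $d_{2k+1},\dots,d_{s-2k}$ its *core*. We first show that the core occupies consecutive positions and consecutive values.

Take a point $p$ outside the sequence. The $d_i$ northwest of $p$ form a prefix, and those southeast of $p$ form a suffix. By maximality a nonempty part $d_a,\dots,d_b$ remains. It lies entirely northeast or entirely southwest of $p$.

The inequalities $a>k$ and $b\le s-k$ cannot both hold, as they would give $D_k\ominus12\ominus D_k$. If exactly one holds, the other four defects force $b-a+1<k$, and then $d_a,\dots,d_b$ misses the core. If neither holds, $d_a,\dots,d_b$ contains the core. In every case the whole core lies in one quadrant of $p$. This is also true when $p$ is a member of the sequence outside the core, and the claim follows.

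Next we show that there is no decreasing sequence $\Delta$ of $\ell$ points outside the layers. Extend such a sequence to a maximal one, with core $S$. Then $S$ contains all but at most $4k$ points of $\Delta$. Choose a longest decreasing sequence containing $S$. It has at least $2k$ points on each side of $S$, since the previous sequence did. Its core $S'$ therefore contains $S$.

The points northwest of $S'$ avoid $D_{2k+1}$, as otherwise the sequence could be lengthened. They avoid $I_K$ by (1), since $|S'|\ge K$. So there are at most $2kK$ of them, and the same bound holds southeast of $S'$.

It follows that the position interval and the value interval of $S'$ differ by a shift of at most $2kK$. On the former, $\lambda$ has the form $i\mapsto m-i$ for a constant $m$. This reflection exchanges the two intervals and maps their intersection onto itself. If the intersection has at least two elements, it lies in a layer. Hence $\Delta$ has at most $4k+2kK+1<\ell$ points outside the layers, a contradiction.

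Finally suppose that more than $K\ell$ cities outside the layers satisfy $i\le x<\lambda(i)$ for some $x$. Since $\lambda$ permutes the cities outside the layers, equally many of them satisfy $\lambda(i)\le x<i$. The first point set lies northwest of the second. Both avoid $D_\ell$, so both contain $I_K$. This gives $I_K\ominus I_K$, contrary to (1). □

**Theorem 4.6.** *For every $k$, the $k$-tame permutations have bounded width.*

**Proof:** Let $\sigma$ be $k$-tame. If it avoids $F_t$ and $W_t$, it has boundedly many rough cities by Proposition 4.1, and Lemma 3.2 applies.

Suppose that $\sigma$ contains $F_t$. By Lemma 4.2 it avoids (1). Mark the points of a maximal family of disjoint defects. By Lemma 4.4 their number is bounded, and by maximality every defect contains a marked point. Delete all subtours containing marked points. The remaining pattern $\sigma'$ is $K\ell$-nearly layered by Lemma 4.5. Lemma 3.3, with the identity as the other factor, and Observation 2.3(i) bound $\omega(\sigma)$.

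Suppose that $\sigma$ contains $W_t$. Then $\sigma^r$ is $k$-tame and contains $F_t$. Mark points of $\sigma^r$ as above, and delete the subtours *of $\sigma$* that contain the corresponding points. If $\sigma'$ is the remaining pattern, then $(\sigma')^r$ is $K\ell$-nearly layered. Since $\sigma'$ is the product of $(\sigma')^r$ and a decreasing permutation, Lemma 3.3 and Observation 2.3(i) apply again. □

## 5. NP-hardness for the nine obstructions

Let $J$ be an interval of cities that meets every subtour of $\sigma$. The *first-return map* sends $i\in J$ to the first of $\sigma(i),\sigma^2(i),\dots$ that lies in $J$. We say that $\sigma$ *induces* $\tau$ if, for some such $J$, this map is $\tau$ after translating $J$ to start at 1. The relation is transitive, and it is preserved when the same diagonal symmetry is applied to both permutations.

A class is *universal* if, given any permutation $\tau$, one can construct in polynomial time a member of the class that induces $\tau$.

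**Lemma 5.1.** *If $\mathcal C$ is universal, then $\mathrm{TSP}(\mathcal C)$ is NP-hard, even for product matrices.*

**Proof:** We reduce from the TSP on product matrices $(u_iv_j)$, which is NP-hard (Sarvanov, 1980). Number the $n$ cities so that $u_1\le\dots\le u_n$, and choose $\tau$ with $v_{\tau(1)}\ge\dots\ge v_{\tau(n)}$. Construct $\sigma\in\mathcal C$, of length $N$, that induces $\tau$ on $J=[p+1,p+n]$.

Put $a_{p+i}=u_i$ and $b_{p+i}=v_{\tau(i)}$. Extend these sequences to all indices $1,\dots,N$, letting $a$ increase and $b$ decrease by

$$Q=1+2n\max_i|u_i|\max_j|v_j|$$

at every new step. Then $c_{i\sigma(j)}=a_ib_j$ defines a product matrix with sorting permutation $\sigma$. For any permutation $\psi$, summation by parts gives

$$c(\sigma\psi)-c(\sigma)=\sum_{x,y=1}^{N-1}(a_{x+1}-a_x)(b_y-b_{y+1})\Big(\min\{x,y\}-\big|\{i\le x:\psi(i)\le y\}\big|\Big).\tag{2}$$

All terms are nonnegative. If $\psi$ moves a city $i\notin J$, it fails to preserve $\{1,\dots,x\}$ for $x=i-1$ or for $x=i$. The corresponding term with $y=x$ is at least $Q^2$. If $\psi$ fixes all cities outside $J$, then the left side of (2) is less than $Q$.

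In the latter case let $\psi'$ be the translated restriction of $\psi$ to $J$. Every subtour of $\sigma\psi$ meets $J$, and the first-return map is $\tau\psi'$. So $\sigma\psi$ is a tour exactly when $\tau\psi'$ is a tour. Their costs differ by the constant $\sum_{i\notin J}a_ib_i$. The optimal tours of the two instances therefore correspond. □

The first construction below uses the correspondence between descents and periodic words due to Gessel and Reutenauer (1993), in the signed form studied by Archer and Elizalde (2014).

**Lemma 5.2.** *For each of the four choices of directions, the class of permutations consisting of two consecutive monotone sequences is universal. So are all of $\mathcal O^1,\dots,\mathcal O^9$.*

**Proof:** Let $\tau$ have length $n\ge2$.

*Two monotone sequences.* Give the letters 0 and 1 signs according to the two desired directions. Compare infinite binary words at their first difference. Use $0<1$ if the product of the signs in the common prefix is positive, and $1<0$ otherwise. This is a linear order in which the words with a given prefix form an interval. On the words starting with a given letter, deletion of that letter is monotone in the prescribed direction.

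Let $m=\lceil\log_2n\rceil$, and choose $n$ distinct codewords of the form

$$110\,b_10\,b_20\cdots b_m0,\qquad b_j\in\{0,1\}.$$

Name them $y_1<\dots<y_n$ according to the same rule of comparison. Define the periodic words

$$x_i=y_i\,y_{\tau(i)}\,y_{\tau^2(i)}\cdots.$$

Their suffixes form a set of at most $n(2m+3)$ words, which is permuted by deletion of the first letter. Number this set increasingly, and let $\sigma$ be the resulting permutation. The periods have polynomial length, so $\sigma$ can be computed in polynomial time. It consists of two monotone sequences as required.

The string $11$ occurs only at the start of a codeword. Hence $x_1<\dots<x_n$ are exactly the words in the set with prefix $11$, and they form an interval. The first return from $x_i$ is $x_{\tau(i)}$. Thus $\sigma$ induces $\tau$.

If the first sequence is increasing, then $\sigma$ belongs to $\mathcal O^1$ or $\mathcal O^2$, according to the direction of the second. To see this, replace a value $v$ by $2v-1$ in the first sequence and by $2v$ in the second.

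*The classes $\mathcal O^3$ and $\mathcal O^4$.* Let $M$ be $I_n$ or $D_n$, respectively. Write $M^{-1}\tau=g_T\cdots g_1$ with $1\le T\le n^2$, where each $g_j$ is an adjacent transposition or the identity. Put $f=g_1\oplus\dots\oplus g_T$. This is a direct sum of terms $1$ and $21$, so $f\ominus M$ belongs to the required class.

Divide its cities into $T+1$ segments of length $n$. Segment $j\le T$ is mapped to segment $j+1$ by $g_j$, and the last segment is mapped to the first by $M$. Hence $f\ominus M$ induces $\tau$.

*The classes $\mathcal O^5,\mathcal O^6,\mathcal O^7$.* If $\eta$ and $\xi$ have equal length, then $\eta\ominus\xi$ induces $\xi\eta$ on its first half. With $f$ and $M$ as above and $N=(T+1)n$, put

$$\eta=D_N\circ(f\oplus I_n),\qquad\xi=(I_{Tn}\ominus M)\circ D_N=M^r\oplus D_{Tn}.$$

Then $\eta$ is a skew sum of terms $1$ and $12$, and $\xi\eta=f\ominus M$. So $\eta\ominus\xi$ induces $\tau$. It belongs to $\mathcal O^5$ for $M=I_n$, and to $\mathcal O^6$ for $M=D_n$.

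For $\mathcal O^7$, take $M=I_n$ and repeat this step with

$$\eta'=D_{2N}\circ(f\oplus I_{n+N}),\qquad\xi'=(D_N\ominus\xi)\circ D_{2N}=(I_{Tn}\ominus I_n)\oplus I_N.$$

Here $\eta'\ominus\xi'\in\mathcal O^7$ and $\xi'\eta'=\eta\ominus\xi$, so $\eta'\ominus\xi'$ induces $\tau$.

*The classes $\mathcal O^8$ and $\mathcal O^9$.* Given a factorization $\tau=g_T\cdots g_1$, put

$$\sigma=(g_1\oplus I_n)\ominus\dots\ominus(g_T\oplus I_n)\ominus I_n.$$

Divide the cities into $2T+1$ segments of length $n$. For $j\le T$, segment $2j-1$ is mapped by $g_j$ to segment $2T+2-2j$, which is translated to segment $2j+1$. The last segment is translated to the first. Thus $\sigma$ induces $\tau$.

Adjacent transpositions as factors give $\sigma\in\mathcal O^8$. For $\mathcal O^9$, use the factors $(1\ominus I_a)\oplus I_{n-a-1}$, $1\le a<n$, which rotate the first $a+1$ cities. At most $n^2$ factors are needed: a power of the longest rotation agrees with $\tau$ at $n$, and induction handles the remaining cities. □

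**Corollary 5.3.** *The TSP on product matrices is NP-hard when the sorting permutation has at most one descent, and also when it is unimodal. If $\mathcal C$ is defined by avoiding a single pattern $\pi$, then $\mathrm{TSP}(\mathcal C)$ is polynomially solvable for $|\pi|\le2$ and NP-hard for $|\pi|\ge3$.*

**Proof:** The first statement follows from Lemmas 5.1 and 5.2. Among the four classes of two monotone sequences, one avoids $321$, one avoids $123$, one avoids $213$ and $312$, and one avoids $132$ and $231$. This covers every $\pi$ with $|\pi|\ge3$. For $|\pi|\le2$, all members of $\mathcal C$ are monotone, and Lemma 3.2 and Theorem 3.1 apply. □

The upper and lower bounds now combine into the classification.

**Theorem 5.4.** *Let $\mathcal C$ be a class that is closed under reversal. If $\mathcal C$ contains a symmetric image of one of $\mathcal O^1,\dots,\mathcal O^9$, then $\mathcal C$ is universal and $\mathrm{TSP}(\mathcal C)$ is NP-hard, even for product matrices. Otherwise $\mathcal C$ has bounded width and $\mathrm{TSP}(\mathcal C)$ is polynomially solvable.*

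**Proof:** If $\mathcal C$ contains a symmetric image of $\mathcal O^j$, then by closure under reversal it contains an image under a diagonal symmetry. This image is universal by Lemma 5.2, and Lemma 5.1 applies.

Otherwise, for each $j$ and each symmetry, the image of $O^j_k$ lies outside $\mathcal C$ for all large $k$. There are finitely many such choices, so for some $k$ all members of $\mathcal C$ are $k$-tame. Now apply Theorems 4.6 and 3.1. □

**Corollary 5.5.** *Let $\mathcal C$ be a class closed under reversal, and suppose that some fixed complete graph is a subgraph of no $G_\sigma$ with $\sigma\in\mathcal C$. Then $\mathrm{TSP}(\mathcal C)$ is polynomially solvable. This applies in particular if all these patching graphs are planar.*

**Proof:** Take a sequence of symbols in which every two distinct symbols are adjacent somewhere, and let the positions of each symbol form a subtour of $\tau$. In this way $G_\tau$ can be made to contain any given complete graph. If $\sigma$ induces $\tau$, then $G_\tau$ is a subgraph of $G_\sigma$. Hence $\mathcal C$ is not universal, and Theorem 5.4 applies. □

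## 6. A class of intermediate complexity

Without closure under reversal, a class can be hard although all its small members have small width.

**Lemma 6.1.** *There is an absolute constant $d$ such that, for every fixed $m$, the following class is universal: all permutations whose patterns with at most $m$ points have width at most $d$.*

**Proof:** For even $q$, define the products of transpositions

$$L=(2,3)(4,5)\cdots(q-2,q-1),\qquad L'=(1,2)(3,4)\cdots(q-1,q).$$

Then $\pi=L'L$ is the tour $\langle1,2,4,\dots,q,q-1,q-3,\dots,3\rangle$. Since $|\pi(j)-j|\le2$, the positions in any inversion of $\pi$ differ by at most three.

Write $\pi[h_1,\dots,h_q]$ for the permutation obtained by replacing the $j$th point of $\pi$ with a block having pattern $h_j$. Empty blocks are allowed. For increasing blocks we have

$$\pi[I_{a_1},\dots,I_{a_q}]=L'[D_{a_{L(1)}},\dots,D_{a_{L(q)}}]\circ L[D_{a_1},\dots,D_{a_q}],\tag{3}$$

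because the right side moves block $j$ to place $L'L(j)$ and reverses it twice. Both factors are direct sums of decreasing permutations. By Lemma 3.3, every permutation of the form (3) has width less than $408$.

Given $\tau$ of length $n$, write $\tau=g_T\cdots g_1$ with $1\le T\le n^2$, where each $g_i$ is an adjacent transposition or the identity. Let $q=4mT$. Put $h_{4mi}=g_i$, and $h_j=I_n$ for all other $j$. The tour $\pi$ visits the even indices in increasing order, so $\sigma=\pi[h_1,\dots,h_q]$ induces $\tau$ on its first block.

Consider a pattern of $\sigma$ with at most $m$ points, and a component $\alpha$ of its inversion graph. The blocks met by $\alpha$ have indices differing by at most $3(m-1)$. Hence at most one of them is not increasing. If $\alpha$ contains both transposed points of that block, delete the subtour of $\alpha$ through one of them. What remains has the form (3). Observation 2.3(i) gives $\omega(\alpha)\le408$, and Observation 2.3(ii) bounds the width of the whole pattern by $d=412$. □

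We finish with a diagonal argument in the manner of Ladner (1975).

**Theorem 6.2.** *If $\mathrm P\ne\mathrm{NP}$, there is a class $\mathcal C$ for which $\mathrm{TSP}(\mathcal C)$ is neither polynomially solvable nor NP-hard.*

**Proof:** For a set $S$ of positive integers, let $\mathcal C_S$ be the class of permutations all of whose patterns with length in $S$ have width at most $d$. It has three properties.

- If $S$ is finite, then $\mathrm{TSP}(\mathcal C_S)$ is NP-hard by Lemmas 6.1 and 5.1.
- If $S$ is cofinite, then $\mathcal C_S$ has bounded width, so $\mathrm{TSP}(\mathcal C_S)$ is polynomially solvable.
- Membership of a permutation of length $n$ depends only on $S\cap[1,n]$.

Enumerate all polynomial-time algorithms and all polynomial-time candidates for a reduction from SAT. We treat them alternately. At each stage $S$ has been fixed on a finite initial interval, which the stage extends.

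For an algorithm, let $S'$ consist of the elements chosen so far. This set is finite, so the algorithm fails on some instance of $\mathrm{TSP}(\mathcal C_{S'})$. Fix $S$ to agree with $S'$ on a longer initial interval that includes the size of this instance.

For a reduction, let $S'$ consist of the elements chosen so far and all undecided integers. This set is cofinite, so the candidate is not a correct reduction to $\mathrm{TSP}(\mathcal C_{S'})$. On some formula it produces an invalid instance or leads to a wrong answer. Fix $S$ to agree with $S'$ on a longer initial interval that includes the length of everything written in this computation.

By the third property, later stages preserve all these failures. The resulting class $\mathcal C_S$ has the required properties. □

## 7. Discussion

For conditions on the sorting permutation that survive both deletion of cities and reversal, Theorem 5.4 gives the exact range of polynomial solvability, assuming P ≠ NP. Within this range, subtour patching combined with one dynamic program always suffices. Outside it, the class can simulate every sorting permutation. Theorem 3.1 does not replace the multitree algorithm of Burkard et al. (1999), since an individual permutation with a multistar as patching graph may have large width.

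Two questions remain. The exponent of our algorithm depends on the class, and we do not know whether one exponent serves all the polynomial cases. For classes not closed under reversal, Theorem 6.2 rules out a dichotomy unless P = NP, but its example uses infinitely many forbidden patterns. We leave open whether a dichotomy holds when only finitely many patterns are forbidden.
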